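\documentclass[onecolumn, draftclsnofoot]{IEEEtran}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}[1]{\langle #1\rangle}
\newcommand{\ind}{\operatorname{ind}}

\begin{document}

\title{Single machine slack due-window assignment with linearly deteriorating jobs and any number of maintenance activities: strong NP-hardness and an approximation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study slack due-window assignment on a single machine whose jobs deteriorate linearly at a common rate. The scheduler may insert up to $K$ identical maintenance activities. Each of them resets the age of the machine and takes a time that is a nondecreasing linear function of that age. For fixed $K$ the problem is solved in polynomial time by enumerating the maintenance positions. We prove that it is strongly NP-hard when $K$ is part of the input. This holds already for the total completion time, with an unlimited number of activities of constant duration. For the general problem we give a $(1+\varepsilon)$-approximation algorithm that uses $n^{O(1/\varepsilon^2)}$ arithmetic operations for every $K$, where $n$ is the number of jobs. No fully polynomial scheme exists unless $\mathrm{P}=\mathrm{NP}$.
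\end{abstract}

\section{Introduction}
\label{sec1}

A supplier who quotes a delivery interval for an order pays for missing the interval, and also pays for quoting one that is late or wide. Due-window assignment models choose the intervals together with the schedule. In the common due-window model all jobs share one interval \cite{liman}. In the slack model each job receives a common interval shifted by its own processing time \cite{oron}.

When a machine slows down with use, the scheduler must also decide when to service it. Work on maintenance that changes processing times goes back to \cite{leeleon}. For jobs with a common linear deterioration rate and \emph{one} deteriorating maintenance activity, the common due-window problem was solved in \cite{cyy}. Cheng and Cheng \cite{source} solved the slack due-window problem in $O(n^2\log n)$ time. Their algorithm tries each maintenance position, computes positional weights, and matches the jobs to the weights by sorting.

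Over a long horizon one activity is not enough, and the real decision is how often and where to maintain. For the makespan, polynomial-time algorithms with many activities are known \cite{kuoyang,rs2015}. For the total completion time \cite{yangyang,rs2014}, and for due-window costs in a related rate-modifying model \cite{zhu}, the known algorithms enumerate the numbers of jobs between consecutive activities. With $K$ activities this takes $n^{K+O(1)}$ time. The hardness results that we know concern other models, in which the work between activities is capacitated \cite{qi,luo,kumar} or the deterioration is cumulative \cite{krs}. There the difficulty is to choose a subset of jobs. In the present model sorting settles the assignment of jobs, so any difficulty must come from the maintenance positions alone.

This paper classifies the model of \cite{source} when $K$ is part of the input. Theorem~\ref{th1} shows that it is strongly NP-hard, even for the total completion time with an unlimited number of activities of equal, constant duration. Theorem~\ref{th2} gives a polynomial-time approximation scheme (PTAS) for all positive cost rates and for deteriorating activities. The scheme respects the bound $K$ exactly. As far as we know, neither a hardness result nor an approximation scheme was available for this model, even for the total completion time.

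Section~\ref{sec2} defines the problem and Section~\ref{sec3} studies the positional weights. Section~\ref{sec4} proves hardness and Section~\ref{sec5} gives the approximation scheme. A small example and concluding remarks follow.

\section{Model formulation}
\label{sec2}

Jobs $J_1,\dots,J_n$ are available at time zero and are processed on one machine without preemption. Their normal processing times are numbered so that $a_1\ge\dots\ge a_n>0$. The \emph{age} of the machine is the time since the end of the latest maintenance activity, or since time zero if there has been none. If $J_j$ starts at age $t$, it takes time
\[
p_j=a_j+bt,
\]
where $b>0$. A maintenance activity that starts at age $t$ takes time $\mu+\sigma t$, where $\mu>0$ and $\sigma\ge0$. At most $K$ activities may be inserted between jobs. The value $K=n-1$ imposes no limit. All data are rational.

The scheduler also chooses $0\le q^{(1)}\le q^{(2)}$. The due-window of $J_j$ is $[d_j^{(1)},d_j^{(2)}]=[p_j+q^{(1)},\,p_j+q^{(2)}]$. With completion time $C_j$, its earliness is $E_j=\max\{0,d_j^{(1)}-C_j\}$ and its tardiness is $T_j=\max\{0,C_j-d_j^{(2)}\}$. Given $\alpha,\beta,\gamma,\delta>0$, we minimize
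\[
Z=\sum_{j=1}^n\bigl(\alpha E_j+\beta T_j+\gamma d_j^{(1)}+\delta(q^{(2)}-q^{(1)})\bigr).
\]
We write the problem as $1\mid SLK,\ p_j=a_j+bt,\ ma\le K\mid Z$. For $K=1$ it is the problem of \cite{source}, except that we allow $q^{(1)}=q^{(2)}$ so that the minimum is always attained.

A position $e\in\{1,\dots,n-1\}$ is a \emph{cut} if an activity follows the $e$th job. The set $\cC$ of cuts divides the positions into \emph{blocks}, each ending at a cut or at $n$. The subscript $[r]$ refers to the job in position $r$. We put $\rho=1+b$ and $\dist{e}=\min\{e,n-e\}$.

\section{Properties of an optimal solution}
\label{sec3}

The first two lemmas are the standard positional-weight argument \cite{oron,source,rs2014}, written for any number of activities. For $0\le r\le n$ let
\[
w_r=\min\{\alpha r+n\gamma,\ n\delta,\ \beta(n-r)\},\qquad \omega_r=w_r+\gamma,\qquad c(r)=\omega_r+\sigma w_r .
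\]
The \emph{weight} of position $j$ in a block ending at $e$ is
\begin{equation}\label{eq:W}
W(j,e)=\omega_j+b\sum_{t=j+1}^{e}\omega_t\rho^{t-j-1}+\sigma w_e\rho^{e-j}.
\end{equation}

\begin{lemma}\label{le1}
Some optimal schedule has no idle time. For a schedule without idle time, with the best choice of $q^{(1)}$ and $q^{(2)}$,
\[
Z=\mu\sum_{e\in\cC}w_e+\sum_{j=1}^nW(j,e(j))\,a_{[j]},
\]
where $e(j)$ is the end of the block containing $j$. If $\alpha=\beta=\gamma=\delta=1$, this value equals $\sum_jC_j$.
\end{lemma}

{\bf Proof:} Fix a schedule, and let $r(t)$ be the number of jobs started by time $t$. A job that starts at time $s$ has earliness $\max\{0,q^{(1)}-s\}$ and tardiness $\max\{0,s-q^{(2)}\}$. Hence $Z-\gamma\sum_jp_j$ is the integral over $t\ge 0$ of the function equal to $\alpha r(t)+n\gamma$ before $q^{(1)}$, to $n\delta$ between $q^{(1)}$ and $q^{(2)}$, and to $\beta(n-r(t))$ after $q^{(2)}$. These expressions are nondecreasing, constant and nonincreasing, respectively. So one choice of $q^{(1)}\le q^{(2)}$ attains their minimum $w_{r(t)}$ at all times.

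Removing idle time lengthens no job or activity, so it does not increase this cost. Without idle time the cost is $\sum_r\omega_rp_{[r]}$ plus, for each cut $e$, the duration of its activity multiplied by $w_e$. The coefficient of $a_{[j]}$ in $p_{[t]}$ is $b\rho^{t-j-1}$ for $j<t\le e(j)$. Its coefficient in the duration of its block is $\rho^{e(j)-j}$. Since $w_n=0$, the formula follows. For unit cost rates we have $w_r=n-r$ and $\omega_r=n-r+1$, which gives $\sum_jC_j$. \hfill $\Box$

Let $S_R=S_R(\cC)$ be the sum of the $R$ smallest of the $n$ weights, and let $a_{n+1}=0$.

\begin{lemma}\label{le2}
The least cost of a schedule with cut set $\cC$ is
\begin{equation}\label{eq:Z}
Z(\cC)=\mu\sum_{e\in\cC}w_e+\sum_{R=1}^n(a_R-a_{R+1})S_R(\cC).
\end{equation}
\end{lemma}

{\bf Proof:} By the rearrangement inequality \cite{hardy}, it is optimal to match $a_R$ with the $R$th smallest weight. Now sum by parts. \hfill $\Box$

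Each of $w$, $\omega$ and $c$ is nonnegative and concave on $\{0,\dots,n\}$. Any such sequence $\varphi$ satisfies
\begin{equation}\label{eq:conc}
s\,\varphi(t)\le t\,\varphi(s),\qquad (n-t)\varphi(s)\le(n-s)\varphi(t)\qquad(s\le t),
\end{equation}
and consequently
\begin{equation}\label{eq:lip}
|\varphi(t)-\varphi(e)|\le\varphi(e)\,|t-e|/\dist{e}\qquad(0<e<n).
\end{equation}

\begin{lemma}\label{le3}
Let $1\le j\le e\le e'\le n$.

(i) $W(j,e')\le(\rho^{e'-e}e'/e)^2\,W(j,e)$.

(ii) $(1-e'/n)\,W(j,e)\le W(j,e')$.

(iii) If $e<n$, then $|W(j,e)-c(e)\rho^{e-j}|\le c(e)\rho^{e-j}/(b\dist{e})$.
\end{lemma}

{\bf Proof:} Let $A(j,e)$ be the right side of \eqref{eq:W} without its last term. Then $A(j,e)=\rho^{e-j}\,\mathbb{E}\,\omega_\tau$, where $\tau$ is a random element of $\{j,\dots,e\}$ with $\Pr(\tau\le e-i)=\rho^{-i}$ for $0\le i\le e-j$.

(i) We have
\[
\mathbb{E}\,\tau\ge\sum_{i=1}^e(1-\rho^{-i})\ge\sum_{i=1}^e\frac{ib}{1+eb}=\frac{be(e+1)}{2(1+eb)}.
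\]
For $e<n$, \eqref{eq:conc} gives $\omega_\tau\ge\omega_{e+1}\tau/(e+1)$. Therefore
\[
\frac{A(j,e+1)}{A(j,e)}=1+\frac{b\,\omega_{e+1}}{\mathbb{E}\,\omega_\tau}\le1+\frac2e+2b\le\Bigl(\rho\,\frac{e+1}{e}\Bigr)^2 .
\]
The last term of \eqref{eq:W} grows by a factor of at most $\rho(e+1)/e$. Iterating proves (i).

(ii) $A(j,e)$ increases with $e$, and $(1-e'/n)w_e\le w_{e'}$ by \eqref{eq:conc}.

(iii) Apply \eqref{eq:lip} to $\omega$ and use $\mathbb{E}(e-\tau)\le\sum_{i\ge1}\rho^{-i}=1/b$. \hfill $\Box$

\section{Strong NP-hardness}
\label{sec4}

In this section $\alpha=\beta=\gamma=\delta=1$, $\sigma=0$ and $K=n-1$, so the objective is $\sum_jC_j$. We reduce from the maximum independent set problem \cite{gj}.

Let $X=\sum_{e\in\cC}(n-e)$. By \eqref{eq:Z}, choosing $\mu$ and the $a_j$ amounts to choosing a nonnegative combination of $X,S_1,\dots,S_n$ in which $X$ and $S_n$ have positive coefficients. We build this combination in layers of decreasing priority. The first two layers force blocks of lengths $L$ and $L+1$, which may be permuted at no cost. This tie is the equality case of Smith's ratio rule \cite{smith}, applied to whole blocks. The next layer leaves a set of independent binary choices, and the last makes these choices interact along the edges of a graph.

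Let $G$ be a graph on $\{1,\dots,m\}$ with independence number $\ind(G)$. By adding isolated vertices we may assume that $m$ exceeds a suitable absolute constant. All constants in $O(\cdot)$ are absolute. Put
\[
N=2m+1,\quad L=N^9,\quad M=2L+1,\quad b=1/L,\quad \lambda=\rho^L\in[2,3),\quad \zeta=L(L+1),
\]
\[
\bar z_k=\zeta+kL+\lceil k/2\rceil,\qquad n=\bar z_N-L-1,\qquad x_*=\bar z_{-N}-L-1 .
\]
Then $n-x_*=NM$. The sign $\doteq$ denotes equality up to a term that is the same for all cut sets under consideration.

A block followed by $x$ jobs has \emph{base} $z=x+L+1$. If a position is followed by $h$ others in this block, its weight is $\sum_{i=0}^h\rho^i+x\rho^h=\rho^hz-L$. For the rest of the section we add $L$ to every weight, which changes each $S_R$ only by a constant. Thus a block of base $z$ and length $\ell$ has the weights
\[
z,\ \rho z,\ \dots,\ \rho^{\ell-1}z,
\]
and it contributes $z-L-1$ to $X$.

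Call a cut set \emph{anchored} if each of the last $x_*+1$ positions ends a block. The last $x_*$ blocks then have length one. We call the other blocks \emph{main} blocks. Their lengths sum to $NM$, and their least base is $\bar z_{-N}$.

\begin{lemma}\label{le4}
The function $F_1=S_{x_*+1}$ is constant on anchored cut sets. On any other cut set it is larger by at least $1/L$.
\end{lemma}

{\bf Proof:} A position followed by $r=x+h$ jobs in total has weight
\[
\rho^hz\ge z+hz/L\ge r+L+1+h/L,
\]
with equality if $h=0$. So any $x_*+1$ weights sum to at least $\sum_{r=0}^{x_*}(r+L+1)$. Equality holds if they belong to the last $x_*+1$ positions and all have $h=0$. Otherwise the excess is at least $1/L$. \hfill $\Box$

Call an anchored cut set \emph{balanced} if it has $2N$ main blocks, each of length $L$ or $L+1$. Exactly $N$ of them then have length $L+1$.

\begin{lemma}\label{le5}
The function $F_2=S_n+LX$ is constant on balanced cut sets. On any other anchored cut set it is larger by at least $1$.
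\end{lemma}

{\bf Proof:} Define
\[
f(z)=\tfrac12z(z-M),\qquad \psi(\ell)=\tfrac12(\ell-L)(\ell-L-1),\qquad \chi(\ell)=L\rho^\ell-\lambda\ell .
\]
Then $z\ell=f(z+\ell)-f(z)-\psi(\ell)+\zeta/2$. So a block of base $z$ and length $\ell$ contributes to $F_2$ the amount
\begin{equation}\label{eq:block}
L\rho^\ell z-\zeta=\lambda\bigl(f(z+\ell)-f(z)\bigr)+z\chi(\ell)-\lambda\psi(\ell)+(\lambda/2-1)\zeta .
\end{equation}
The first term telescopes. Hence, for an anchored cut set with $H$ main blocks,
\[
F_2\doteq\sum_{\text{main blocks}}\bigl(z\chi(\ell)-\lambda\psi(\ell)\bigr)+(\lambda/2-1)\zeta\,(H-2N).
\]
Both $\chi$ and $\psi$ vanish at $L$ and $L+1$, so the right side is zero on balanced cut sets.

The second differences of $\chi$ on the nonnegative integers are at least $1/L$. Hence $\chi(\ell)\ge\psi(\ell)/L\ge0$. Main blocks have $z\ge L^2-NL$, so each summand is at least $L\psi(\ell)/2$. If $H=2N$ and the cut set is not balanced, some $\psi(\ell)\ge1$ and we are done.

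Let $\Delta=|H-2N|\ge1$, so that $H\le3N\Delta$. We have $2\psi(\ell)=(\ell-M/2)^2-1/4$ and $|\sum(\ell-M/2)|=M\Delta/2$. By the Cauchy--Schwarz inequality,
\[
\sum\psi(\ell)\ge\frac{M^2\Delta^2}{8H}-\frac H8\ge\Delta\Bigl(\frac{L^2}{6N}-N\Bigr).
\]
Since $0\le(\lambda/2-1)\zeta\le L^2$, the excess is at least $\Delta\bigl(L^3/(12N)-NL/2-L^2\bigr)\ge1$. \hfill $\Box$

Now consider a balanced cut set. Number its main blocks $k=-N,\dots,N-1$ in order of increasing base $z_k$, and put $z_N=\bar z_N$. Write $z_k=\bar z_k+u_k$. Block $k$ has length $L+1+u_{k+1}-u_k$ for even $k$, and $L+u_{k+1}-u_k$ for odd $k$. Thus $u_{\pm N}=0$, $|u_k|\le N$, and $X\doteq\sum_ku_k$.

Call the cut set \emph{regular} if $u_k=0$ for all odd $k$. Setting $y_i=u_{2i}$ identifies the regular cut sets with the vectors $y=(y_{-m},\dots,y_m)\in\{0,1\}^N$. For a function $F$ of the cut set, let $\widehat F$ denote $F$ minus its value at $y=0$.

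The weights of a balanced cut set fall into clusters. Give the weight $\rho^hz_k$ the \emph{level} $h-L+k$, and give the last $x_*$ positions the level $-\infty$. Block $k$ has one weight at each of the levels $k-L,\dots,k-1$. It has one at level $k$ exactly when its length is $L+1$. Its weight at level $j$ is $\lambda\rho^jv_k$, where $v_k=\rho^{-k}z_k$. Multiplying $z_k=L^2+(k+1)L+\lceil k/2\rceil+u_k$ by $\rho^{-k}=1-k/L+k(k+1)/(2L^2)+O(N^3/L^3)$ gives
\begin{equation}\label{eq:v}
v_k=\zeta-\lfloor k^2/2\rfloor+u_k+O(N^3/L).
\end{equation}
For $|j|\le N+1$ we get $\lambda\rho^jv_k=\lambda(\zeta+jL)+O(N^2)$, and likewise at level $j-1$. With $t_j=\lambda(\zeta+jL-L/2)$, it follows that
\begin{equation}\label{eq:gap}
\begin{aligned}
&\text{every weight of level $<j$ is at most }t_j-\lambda L/2+O(N^2),\\
&\text{every weight of level $\ge j$ is at least }t_j+\lambda L/2-O(N^2).
\end{aligned}
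\end{equation}

For $-N\le j<N$, let $U_j$ be the sum of the weights of level less than $j$. These are the weights of the last $x_*$ positions, all weights of the blocks $k<j$, and the $L+j-k$ smallest weights of each block $k\ge j$. Their number is therefore $R_j+u_j$, where $R_j$ does not depend on the balanced cut set. A block $k\ge j$ contributes $\lambda L\rho^{j-k}z_k-\zeta$ to $U_j+LX$. Using \eqref{eq:block} for the blocks $k<j$, we obtain
\begin{equation}\label{eq:U}
\widehat U_j+L\widehat X=\lambda\bigl(f(z_j)-f(\bar z_j)\bigr)+\lambda L\sum_{k\ge j}\rho^{j-k}u_k .
\end{equation}
For odd $j$ with $-N\le j<N$ define $\Phi_j=\widehat S_{R_j}+L\widehat X$, and let
\[
\Pi=\frac L2\,\Phi_{-N}+\sum_{j\text{ odd},\ |j|<N}\Phi_j-\frac{\lambda L(L-1)}2\,\widehat X .
\]

\begin{lemma}\label{le6}
(i) On balanced cut sets, $L\widehat X$ and all $\widehat S_R$ are $O(N^2L)$ in absolute value.

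(ii) On regular cut sets, $\Phi_{2i-1}-\rho^{-2}\Phi_{2i+1}=\lambda L\rho^{-1}y_i$ for $-m\le i\le m$, where $\Phi_N=0$.

(iii) On regular cut sets, $\Pi$ is a linear form in $y$ with coefficients $O(N^2)$. On all other balanced cut sets, $\Pi\ge L/2$.
\end{lemma}

{\bf Proof:} (i) The bound on $L\widehat X$ follows from $|u_k|\le N$. Next compare the weights with those at $y=0$. Each of the $2NL$ weights $\rho^hz_k$ with $h<L$ differs from its counterpart by $O(N)$. The $N$ weights with $h=L$ all equal $\lambda\zeta+O(NL)$, and we pair them arbitrarily. The absolute differences sum to $O(N^2L)$, and this sum bounds the change in every $S_R$.

(ii) If $u_j=0$, then $S_{R_j}=U_j$ by \eqref{eq:gap}. Hence
\begin{equation}\label{eq:Phi}
\Phi_j=\lambda L\sum_{k>j}\rho^{j-k}u_k\qquad\text{whenever }u_j=0 .
\end{equation}
This gives (ii).

(iii) In general $S_{R_j}$ arises from $U_j$ by removing $u_j$ weights of level less than $j$, or by adding $-u_j$ weights of level at least $j$. So \eqref{eq:gap} gives
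\[
S_{R_j}-U_j\ge-t_ju_j+\lambda L|u_j|/2-O(N^3).
\]
Also $\lambda(f(z_j)-f(\bar z_j))=(t_j-\lambda L/2)u_j+O(N^2)$ and $L\rho^{j-k}=L+O(N)$. Substituting in \eqref{eq:U}, we find
\begin{equation}\label{eq:Philow}
\Phi_j\ge\lambda L\Bigl(\frac{|u_j|}2+\frac{u_j}2+\sum_{k>j}u_k\Bigr)-O(N^3).
\end{equation}
Since $u_{-N}=0$, \eqref{eq:Phi} gives $\Phi_{-N}=\lambda\sum_k(L-N-k)u_k+O(N^4/L)$. Counting odd indices shows that
\[
\sum_{j\text{ odd},\ |j|<N}\Bigl(\frac{u_j}2+\sum_{k>j}u_k\Bigr)=\sum_k\frac{k+N-1}2\,u_k .
\]
As $(L-N-k)+(k+N-1)=L-1$, the linear terms cancel in $\Pi$, leaving
\[
\Pi\ge\frac{\lambda L}2\sum_{j\text{ odd}}|u_j|-O(N^4).
\]
This is at least $L/2$ unless the cut set is regular. On regular cut sets $\Pi$ is linear by \eqref{eq:Phi}. For even $k$ the coefficient of $u_k$ is
\[
\frac{\lambda L^2}2\rho^{-N-k}+\lambda L\sum_{j\text{ odd},\ -N<j<k}\rho^{j-k}-\frac{\lambda L(L-1)}2 ,
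\]
which is $O(N^2)$ by the same cancellation. \hfill $\Box$

The next lemma obtains products of two variables from the order of the weights inside a cluster. Its first part uses the symmetry of \eqref{eq:v} under $k\mapsto-k$.

\begin{lemma}\label{le7}
Let $P(y)$ be either $y_ly_{-l}$ with $1\le l\le m$, or $(1-y_{-i})y_l$ with $1\le i<l\le m$. One can compute in polynomial time an index $R$ and an affine function $A$ such that, on regular cut sets,
\[
S_R=A(y)+\lambda P(y)+O(N^3/L).
\]
\end{lemma}

{\bf Proof:} On regular cut sets, \eqref{eq:v} shows that $v_k$ is below both $v_{2l}$ and $v_{-2l}$ if $|k|>2l$, and above both if $|k|<2l$. Each $v_k$ is an affine function of $y$.

For $P=y_ly_{-l}$, consider level $-N-1$. It contains one weight from every main block. The weights of lower level are fixed in number and are affine in $y$. Let $R$ be their number, plus the number of main blocks with $|k|>2l$, plus one. By \eqref{eq:gap}, $S_R$ is an affine function plus $\lambda\rho^{-N-1}\min\{v_{2l},v_{-2l}\}$. By \eqref{eq:v}, this minimum is $\zeta-2l^2+y_ly_{-l}+O(N^3/L)$.

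For $P=(1-y_{-i})y_l$, consider level $j=-2i$. It contains a weight from every block $k>j$ and none from a block $k<j$. In particular, block $-2l$ is absent. So the $2m-2l$ smallest weights of this level come from the blocks $k>2l$, and the next comes from block $2l$. There are $R_j+y_{-i}$ weights of lower level. For $R=R_j+2m-2l+1$ we get
\[
S_R=U_j+\lambda\rho^j\sum_{k>2l}v_k+\lambda\rho^j(1-y_{-i})v_{2l}.
\]
Here $U_j$ is affine by \eqref{eq:U}, because $u_j^2=u_j$, and $v_{2l}=\zeta-2l^2+y_l+O(N^3/L)$.

In both cases the coefficient of $P$ is $\lambda+O(N/L)$, which proves the claim. \hfill $\Box$

\begin{theorem}\label{th1}
Minimizing $\sum_jC_j$ on one machine, with $p_j=a_j+bt$ and an unlimited number of maintenance activities of the same constant duration $\mu$, is strongly NP-hard. Here $b$ and $\mu$ are part of the input. Hence $1\mid SLK,\ p_j=a_j+bt,\ ma\le K\mid Z$ is strongly NP-hard when $K$ is part of the input. Neither problem has a fully polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
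\end{theorem}

{\bf Proof:} \emph{Encoding the graph.} Let
\[
Q(y)=\sum_{l=1}^my_l\Bigl(-1+y_{-l}+\sum_{i<l,\ \{i,l\}\in E(G)}(1-y_{-i})\Bigr).
\]
The $l$th term is $-1$ if $y_l=1$, $y_{-l}=0$, and $y_{-i}=1$ for all neighbours $i<l$. Otherwise it is nonnegative. The vertices whose term is $-1$ form an independent set, so $Q\ge-\ind(G)$. Equality holds when $y_1,\dots,y_m$ indicate a maximum independent set and $y_{-l}=1-y_l$.

Let $\Gamma$ be the sum of the functions $\widehat S_R$ supplied by Lemma~\ref{le7}, one for each vertex and one for each edge. There are at most $N^2$ of them. On regular cut sets,
\[
\Gamma=A(y)+\lambda Q(y)+O(N^{-4})
\]
for a linear form $A$. By Lemma~\ref{le6}(i), $|\Gamma|=O(N^4L)$ on balanced cut sets. Evaluating at unit vectors shows that the coefficients of $A$ are $O(N^4L)$.

\emph{Cancelling the linear part.} By Lemma~\ref{le6}(iii), the linear form $A+N^8\Pi$ also has coefficients $O(N^4L)$. By Lemma~\ref{le6}(ii), there are numbers $\eta_j=O(N^4)$ with $\sum_j\eta_j\Phi_j=-A-N^8\Pi$ on regular cut sets. Put
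\[
F_3=\Gamma+N^8\Pi+\sum_j\eta_j\Phi_j .
\]
Each $\Phi_j$ has total coefficient at least $N^8-O(N^4)>0$. So $F_3$ is the sum of a constant, a multiple of $X$, and a nonnegative combination of the $S_R$. This expression defines $F_3$ on all cut sets, and its coefficients are polynomially bounded in $N$. On regular cut sets $F_3=\lambda Q+O(N^{-4})$. On the other balanced cut sets $F_3\ge N^8L/2-O(N^7L)\ge1$.

\emph{Combining the layers.} We always have $0\le X\le n^2$ and $S_R\ge0$, and on regular cut sets $S_R=O(n^2)$. So we can choose a polynomially bounded integer $B$ such that $\widehat F_2\ge-B$ and $F_3\ge-B$ on all cut sets, and the coefficient of $X$ in $F_3$ is at least $-B$. Let
\[
F=L(B+1)^2\widehat F_1+(B+1)\widehat F_2+F_3 .
\]
By Lemmas~\ref{le4} and~\ref{le5}, $F\ge1$ on cut sets that are not balanced, and $F=F_3$ on balanced ones. Therefore
\begin{equation}\label{eq:min}
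\min F=-\lambda\ind(G)+O(N^{-4}).
\end{equation}

\emph{The instance.} Write $F=\text{const}+\theta_0X+\sum_{R=1}^n\theta_RS_R$. All $\theta_R$ are nonnegative, and $\theta_0,\theta_n>0$. Round $\theta_0,\dots,\theta_n$ up to multiples of $n^{-4}$. This decreases $F$ nowhere, and increases it by $O(1/n)$ on regular cut sets. So \eqref{eq:min} remains true. Set
\[
\mu=n^4\theta_0,\qquad a_r=n^4\sum_{R\ge r}\theta_R\quad(1\le r\le n).
\]
The numbers $n$, $1/b$, $\mu$ and $a_r$ are positive integers, polynomially bounded in $m$ and computable in polynomial time. By \eqref{eq:Z} and \eqref{eq:min}, the least total completion time is
\[
Z_0-n^4\bigl(\lambda\ind(G)+O(N^{-4})\bigr)
\]
for a computable and polynomially bounded number $Z_0$. Since $\lambda\ge2$, comparison with an integer threshold decides whether $\ind(G)$ reaches a given value. An approximation with a sufficiently small inverse polynomial relative error decides this as well. \hfill $\Box$

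With unit cost rates, the common due-window objective of \cite{cyy} also has minimum $\sum_jC_j$ for every schedule. So that problem too becomes strongly NP-hard when the number of activities is unlimited.

\section{Approximate solution}
\label{sec5}

We return to general cost rates, $\sigma\ge0$ and any $K$. By Lemma~\ref{le3}(iii), a block that ends far from both ends of the schedule has almost geometric weights. Once the approximate location of each such cut is known, one dynamic program finds suitable block lengths, whatever the $a_j$ are. The main step is to show that the approximate locations of all these cuts together can be described by $O(\varepsilon^{-1}\log n)$ bits.

Let $1/\varepsilon\ge10$ be an integer. Assume $n\ge\varepsilon^{-2}$, since otherwise we can try all cut sets. Put
\[
g=\min\{\lceil\varepsilon/b\rceil,\ \lceil\varepsilon^2n\rceil\},\qquad D=g/\varepsilon^2 .
\]
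Then $\rho^{g-1}\le\exp(\varepsilon)$ and $g/\varepsilon\le2\varepsilon n$. Call a position $e$ \emph{inner} if $\dist e\ge D$, and \emph{outer} otherwise. If an inner position exists, then $g=\lceil\varepsilon/b\rceil$, and so
\begin{equation}\label{eq:inner}
bD\ge1/\varepsilon,\qquad\rho^g\ge1+\varepsilon .
\end{equation}
Let $\mathcal G=\{\lfloor(1+\varepsilon)^i\rfloor:i\ge0\}$. A set of at most $K$ cuts is \emph{admissible} if

(a) its cuts that are at least $g/\varepsilon$ are pairwise at distance at least $g$, and

(b) its cuts below $g/\varepsilon$, except possibly the largest of them, belong to $\mathcal G$.

\begin{lemma}\label{le8}
Some admissible cut set costs at most $1+O(\varepsilon)$ times the optimum. There are only $n^{O(1/\varepsilon^2)}$ admissible sets of outer cuts, and they can be listed in that time.
\end{lemma}

{\bf Proof:} We replace each cut $e$ of an optimal cut set by a cut $e^+$, merging duplicates. Scan the cuts $e\ge g/\varepsilon$ from right to left. If the most recently kept cut is at distance less than $g$ from $e$, let $e^+$ be that cut. Otherwise keep $e$, so that $e^+=e$. If there are cuts below $g/\varepsilon$, let $\bar e$ be the largest. For each of them let $e^+$ be the least element of $\mathcal G\cup\{\bar e\}$ that is at least $e$. Put $n^+=n$.

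The new set is admissible. We always have $e\le e^+\le(1+\varepsilon)e$ and $e^+-e\le g-1$. In particular $w_{e^+}\le(1+\varepsilon)w_e$ by \eqref{eq:conc}.

Let position $j$ have old block end $e$ and new block end $e'$. By Lemma~\ref{le3}(i), $W(j,e^+)\le(1+O(\varepsilon))W(j,e)$. If $e\ge g/\varepsilon$, then $e'=e^+$. Otherwise $j\le e'\le e^+\le2\varepsilon n$, and Lemma~\ref{le3}(ii) gives $W(j,e')\le W(j,e^+)/(1-2\varepsilon)$. So every weight grows by a factor of at most $1+O(\varepsilon)$.

The cuts below $g/\varepsilon$ are given by $\bar e$ and a subset of $O(\varepsilon^{-1}\log n)$ elements of $\mathcal G$. By (a), there are at most $2D/g+2=O(\varepsilon^{-2})$ other outer cuts. This proves the count. \hfill $\Box$

Define $\widetilde Z(\cC)$ by \eqref{eq:Z}, after replacing $W(j,e)$ by $c(e)\rho^{e-j}$ in every block whose end $e$ is inner. By Lemma~\ref{le3}(iii) and \eqref{eq:inner},
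\begin{equation}\label{eq:sur}
(1-\varepsilon)\widetilde Z(\cC)\le Z(\cC)\le(1+\varepsilon)\widetilde Z(\cC).
\end{equation}
Let $\cC^*$ minimize $\widetilde Z$ over admissible cut sets. If $\cC^*$ has no inner cut, it appears in the list of Lemma~\ref{le8}. So suppose that its inner cuts are $e_1<\dots<e_\kappa$ with $\kappa\ge1$. Let $e_0$ be the preceding cut, or $0$ if there is none. Block $k$ now means the block ending at $e_k$, and $n_k=e_k-e_{k-1}$ is its length.

Divide the inner positions into consecutive intervals $Y_1,\dots,Y_s$, called \emph{zones}. The zone starting at $t$ has $\lfloor\varepsilon\dist t/4\rfloor\ge2$ positions, except that the last zone may be truncated. The definition and \eqref{eq:lip} give three facts:
\begin{itemize}
\item $s=O(\varepsilon^{-1}\log n)$, since $t/(n-t)$ grows by a factor of at least $1+\varepsilon/8$ from one starting point to the next.
\item The sizes of adjacent untruncated zones differ by a factor of at most $3$.
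\item On the union of two adjacent zones, each of $w$ and $c$ varies by a factor of at most $(1+\varepsilon)^2$.
\end{itemize}
Let $\nu_i$ be the number of cuts of $\cC^*$ in $Y_i$, and let $r_i=\lfloor\log_2(\nu_i+1)\rfloor$.

\begin{lemma}\label{le9}
$\sum_{i=1}^{s-1}|r_{i+1}-r_i|=O(\varepsilon^{-1}\log n)$.
\end{lemma}

{\bf Proof:} Let $p$ be a position that maximizes $w$. Call a zone special if it contains $e_1$, $e_\kappa$ or $p$. Take adjacent nonspecial zones $Y,Y'$ between $e_1$ and $e_\kappa$, with $Y'$ nearer to $p$. Let them contain $\nu$ and $\nu'$ cuts. We claim that $\nu'-1\le12(\nu+1)$.

Suppose not. There are consecutive cuts $e_{k-1},e_k\in Y'$ with $g\le n_k\le|Y'|/(\nu'-1)$. The zone $Y$ meets at most $\nu+1$ blocks. So some block $l$, with $2\le l\le\kappa$, contains at least $|Y|/(\nu+1)>4n_k$ positions of $Y$. Let $t$ be the last of these positions. By \eqref{eq:conc} and $bD\ge1$, the product $c(e)\rho^e$ is nondecreasing on inner positions. Also $c(e_k)\le(1+\varepsilon)^2c(t)\le\rho^{2n_k}c(t)$ by \eqref{eq:inner}. Hence
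\begin{equation}\label{eq:exch}
c(e_l)\rho^{n_l-1}\ge c(t)\rho^{t-e_{l-1}-1}\ge c(t)\rho^{4n_k}>c(e_k)\rho^{n_k}.
\end{equation}
Move every cut that separates blocks $k$ and $l$ one step toward block $l$. Block $k$ gains a position, block $l$ loses one, and all other lengths are unchanged. The moved cuts stay inner, and the set stays admissible. The cuts move away from $p$, so their values of $w$ and $c$ do not increase. In $\widetilde Z$, the weight $c(e_l)\rho^{n_l-1}$ is replaced by a weight of at most $c(e_k)\rho^{n_k}$, and no other weight increases. By \eqref{eq:exch} and $a_n>0$, the value of $\widetilde Z$ strictly decreases. This contradiction proves the claim.

The nonspecial zones between $e_1$ and $e_\kappa$ form at most two runs. Along each run, in the direction of $p$, the claim shows that $r_i$ rises by at most $4$ per step. Since $0\le r_i\le\log_2n$, its total variation along a run is at most $8s+\log_2n$. At most six other differences are nonzero, namely those involving a special zone. Each is at most $\log_2n$. \hfill $\Box$

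Put $Y_0=Y_{s+1}=\emptyset$. A \emph{sketch} is a sequence of integers $0=k_0\le k_1\le\dots\le k_{s+1}$. It \emph{fits} $\cC^*$ if $k_{s+1}=\kappa$ and $e_k\in Y_i\cup Y_{i+1}$ whenever $k_i<k\le k_{i+1}$.

\begin{lemma}\label{le10}
Without knowing $\cC^*$, one can list in $n^{O(1/\varepsilon)}$ time a family of sketches, one of which fits $\cC^*$.
\end{lemma}

{\bf Proof:} For $1\le i\le s$, the interval $[\nu_1+\dots+\nu_{i-1},\ \nu_1+\dots+\nu_i]$ contains $\nu_i+1\ge2^{r_i}$ integers. Let $k_i$ be a multiple of $2^{r_i}$ in it, and let $k_{s+1}=\kappa$. This sketch fits $\cC^*$.

The difference $k_{i+1}-k_i$ is a multiple of $2^{\min\{r_i,r_{i+1}\}}$. It is at most $\nu_i+\nu_{i+1}<2^{\max\{r_i,r_{i+1}\}+2}$. So, given $r_i$ and $r_{i+1}$, it is determined by $|r_{i+1}-r_i|+2$ bits. Write $r_1$, $k_1$ and $\kappa$ in binary. Then, for each $i<s$, write $r_{i+1}-r_i$ in signed unary, followed by the bits for $k_{i+1}-k_i$. By Lemma~\ref{le9}, this string has length $O(\varepsilon^{-1}\log n)$. It suffices to decode all strings up to that length. \hfill $\Box$

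The last lemma is a case of Gale's theorem that a minimum-weight base of a matroid is minimal in every order statistic \cite{gale}. We include a direct proof.

\begin{lemma}\label{le11}
Fix an integer $x_0$, integer intervals $I_1,\dots,I_\kappa$ with $|I_\kappa|=1$, and positive numbers $\bar c_1,\dots,\bar c_\kappa$. Call $x=(x_1,\dots,x_\kappa)$ feasible if $x_k\in I_k$ and $x_k>x_{k-1}$ for all $k$. Let $V(x)$ be the multiset
\[
\{\bar c_k\rho^h:\ 1\le k\le\kappa,\ 0\le h<x_k-x_{k-1}\}.
\]
Suppose that $x'$ minimizes the sum of $V(x')$ among feasible vectors. Then, for every feasible $x$ and every $R$, the $R$th smallest element of $V(x')$ is at most that of $V(x)$.
\end{lemma}

{\bf Proof:} We use induction on $\sum_k|x_k-x'_k|$. Let $\ell_k$ and $\ell'_k$ be the consecutive differences of $x$ and $x'$. If $x\ne x'$, take a maximal run of indices on which $x-x'$ has the same nonzero sign. The two differences at the ends of this run have indices $k$ and $l$, in some order, with $\ell_k>\ell'_k$ and $\ell_l<\ell'_l$. Shifting the run in either vector by one step toward the other vector preserves feasibility.

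The shift in $x'$ replaces $\bar c_l\rho^{\ell'_l-1}$ by $\bar c_k\rho^{\ell'_k}$. By the minimality of $x'$,
\[
\bar c_k\rho^{\ell_k-1}\ge\bar c_k\rho^{\ell'_k}\ge\bar c_l\rho^{\ell'_l-1}\ge\bar c_l\rho^{\ell_l}.
\]
The shift in $x$ replaces the leftmost of these numbers by the rightmost. So it increases no order statistic of $V(x)$, and it brings $x$ closer to $x'$. \hfill $\Box$

These lemmas lead to the following algorithm.

{\bf Algorithm 1.}

Step 1. List the admissible sets $\mathcal O$ of outer cuts, and record each as a candidate. If there is no inner position, go to Step 5.

Step 2. Carry out Steps 3 and 4 for every such $\mathcal O$, every inner position $e$, and every sketch of Lemma~\ref{le10} whose last entry $\kappa$ satisfies $1\le\kappa\le K-|\mathcal O|$.

Step 3. Let $x_0$ be the largest element of $\mathcal O\cup\{0\}$ below $D$. Put $I_\kappa=\{e\}$. For $k<\kappa$ put $I_k=Y_i\cup Y_{i+1}$, where $k_i<k\le k_{i+1}$. Let $\bar c_k$ be the maximum of $c$ on $I_k$.

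Step 4. By dynamic programming over the pairs $(k,x_k)$, find a feasible $x$ that minimizes $\sum_k\bar c_k(\rho^{x_k-x_{k-1}}-1)/b$. If one exists, record $\mathcal O\cup\{x_1,\dots,x_\kappa\}$ as a candidate.

Step 5. Evaluate \eqref{eq:Z} for all candidates and take the best. Sequence the jobs as in Lemma~\ref{le2}, and choose $q^{(1)}$ and $q^{(2)}$ as in Lemma~\ref{le1}.

\begin{theorem}\label{th2}
For every $\varepsilon\in(0,1)$, a schedule for $1\mid SLK,\ p_j=a_j+bt,\ ma\le K\mid Z$ with at most $K$ activities and cost at most $1+\varepsilon$ times the optimum can be found with $n^{O(1/\varepsilon^2)}$ arithmetic operations on numbers of polynomial length. The exponent does not depend on $K$ or on any other data.
\end{theorem}

{\bf Proof:} Every candidate in Algorithm~1 has at most $K$ cuts. If $\cC^*$ has no inner cut, it is a candidate. Otherwise, consider the iteration that uses the outer cuts of $\cC^*$, the position $e=e_\kappa$, and a fitting sketch. The vector $(e_1,\dots,e_\kappa)$ is feasible there, so Step 4 records a candidate $\cC'$.

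The sets $\cC'$ and $\cC^*$ have the same blocks outside positions $e_0+1,\dots,e_\kappa$. On these positions, the weights in $\widetilde Z(\cC')$ are at most the corresponding elements of $V(x)$. By Lemma~\ref{le11}, the sorted elements of $V(x)$ are at most those of $V(e_1,\dots,e_\kappa)$. Moreover $\bar c_k\le(1+\varepsilon)^2c(e_k)$ and $w_{x_k}\le(1+\varepsilon)^2w_{e_k}$. Thus $\widetilde Z(\cC')\le(1+\varepsilon)^2\widetilde Z(\cC^*)$. By \eqref{eq:sur} and Lemma~\ref{le8}, the output is within a factor $1+O(\varepsilon)$ of the optimum. Dividing $\varepsilon$ by an absolute constant gives the stated factor.

By Lemmas~\ref{le8} and~\ref{le10} there are $n^{O(1/\varepsilon^2)}$ iterations, each with $O(n^3)$ operations. All powers of $\rho$ have exponent at most $n$, so all numbers have polynomial length. \hfill $\Box$

\section{Numerical example}
\label{sec6}

The following instance illustrates the evaluation of cut sets in Step 5.

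{\bf Example 1.} Let $n=4$, $(a_1,a_2,a_3,a_4)=(5,4,3,2)$, $b=1$, $\mu=2$, $\sigma=0$, $K=3$ and $(\alpha,\beta,\gamma,\delta)=(3,6,1,2)$.

\textit{Solution:} Here $(w_1,w_2,w_3,w_4)=(7,8,6,0)$. The instance is small enough that all cut sets are tried. Table~\ref{tbl1} gives their weights and costs.

\begin{table}[!htb]
\centering
\caption{Positional weights and costs of all cut sets in Example 1.}
\label{tbl1}
\begin{tabular}{ccc|ccc}
\hline
$\cC$ & Weights & $Z(\cC)$ & $\cC$ & Weights & $Z(\cC)$\\ \hline
$\emptyset$ & (35,18,8,1) & 161 & $\{1,2\}$ & (8,9,8,1) & \underline{109}\\
$\{1\}$ & (8,18,8,1) & 111 & $\{1,3\}$ & (8,16,7,1) & 115\\
$\{2\}$ & (17,9,8,1) & 114 & $\{2,3\}$ & (17,9,7,1) & 122\\
$\{3\}$ & (31,16,7,1) & 155 & $\{1,2,3\}$ & (8,9,7,1) & 117\\ \hline
\end{tabular}
\end{table}

The optimum uses two activities. The sequence $(J_2,J_4,J_3,J_1)$ has starting times $0,6,10,13$ and processing times $4,2,3,8$, and we take $q^{(1)}=6$ and $q^{(2)}=10$. The four cost components are $18$, $18$, $41$ and $32$, which sum to $109$.

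\section{Conclusion}
\label{sec7}

When the number of maintenance activities is part of the input, slack due-window assignment with a common linear deterioration rate is strongly NP-hard, and so is its total completion time case. Both problems have a PTAS, and neither has a fully polynomial scheme unless $\mathrm P=\mathrm{NP}$. Our reduction lets $b$ depend on the instance, so the complexity for a fixed rate $b$ is not settled here. We also leave open whether an exact algorithm can run in time $\phi(K)\,n^{O(1)}$ for some function $\phi$, and whether the scheme extends to parallel machines.

\end{document}
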